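# A Dimension-Free Finite-Blocklength Theorem for Rate-Limited Quantum Optimal Transport with Classical Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transport of a memoryless quantum source to an exactly IID destination by means of a measurement, a fixed-length classical message and limited common randomness. Garmaroudi, Pradhan and Chen gave a single-letter formula for the limiting expected distortion when the destination is classical. We prove that, for every distortion observable between $0$ and $1$, the optimal distortion at blocklength $n$ exceeds the single-letter value by at most $C/\sqrt n$, where $C$ is an absolute constant. The bound holds for all $n$, all rates, every source on a separable Hilbert space, and both classical and quantum destinations. The order $n^{-1/2}$ is optimal in the worst case. For unbounded, uniformly integrable distortions, we obtain the continuous-variable coding theorem without finite-entropy or continuity assumptions. We also evaluate the one-mode isotropic Gaussian system at every rate of common randomness.

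## 1 Introduction

### 1.1 Overview of Recent Works

In rate-limited optimal transport, a coupling of two prescribed marginals has to be produced across a link of finite rate. Saldi, Linder and Yüksel [2] determined the classical trade-off between communication, common randomness and cost. Wagner [3] treated equal marginals on general alphabets under uniform integrability.

For quantum sources, Winter's measurement compression theorem [4] led to the quantum-to-classical rate-distortion theorem of Datta, Hsieh, Wilde and Winter [5]. Garmaroudi, Pradhan and Chen [1] added the requirement that the output be exactly IID. They showed that the achievable communication and common randomness rates are described by
$$R\ge I(\mathrm{Ref};W),\qquad R+R_c\ge I(W;X),$$
where $W$ is a measurement outcome from which the output $X$ is generated. Their Theorem 1 covers finite systems. Their Theorem 2 covers continuous-variable sources of finite entropy, for distortions that are uniformly integrable and uniformly continuous in trace norm. Both are asymptotic, and [1] leaves the one-shot problem for future work. Approximate preparation of finite-dimensional quantum outputs from classical resources was studied in [6].

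At finite blocklength, classical coding without an output constraint has redundancy of order $(\log n)/n$ for a fixed regular source [7, 8]. These expansions are not uniform in the source. The bounds of [9, 10] apply to general classical sources, but they use variable-length messages, and they reproduce an output law by means of unlimited common randomness. Quantum one-shot bounds [11, 12, 13] involve smooth or Rényi information quantities, whose distance from the mutual information depends on the source.

### 1.2 Contributions

Let $D_n(R,R_c)$ be the least expected distortion at blocklength $n$ with an exactly IID output, and let $\Phi(R,R+R_c)$ be the single-letter value. For distortion observables $0\le\Delta\le1$ we prove
$$0\le D_n(R,R_c)-\Phi(R,R+R_c)\le \frac{6000}{\sqrt n}.$$
No extra rate is used, and the destination may be a quantum state (Theorems 1 and 2). We have not optimized the constant. We know of no earlier bound with this uniformity for the output-constrained problem, even for classical systems.

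Since the dimension does not appear, the continuous-variable theorem follows by approximation at a fixed blocklength. Among the assumptions of [1], only uniform integrability remains, and it is needed only for unbounded distortions. Theorem 3 shows that $n^{-1/2}$ is the exact worst-case order. Theorem 4 evaluates a Gaussian system.

Ordinary random coding loses a constant amount of distortion whenever the information density exceeds the rate. With only a variance bound, balancing this loss against a rate margin gives $n^{-1/3}$. We avoid the loss in two steps. First, two operator Jensen inequalities bound the second moment of the information density by the rate margin of a suitable optimizer. Second, we test the information density so gently that the rejected part of the state can be tested again, with a more cautious optimizer.

Several tools are borrowed: the logarithmic barrier [14], the Nussbaum–Szkoła distribution [15], Marton's sequential coupling [16], second-moment soft covering (see [13]), and the smoothing operator of Datta and Renner [17].

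### 1.3 Prospective Applications

For bounded distortion, blocklength $O(\epsilon^{-2})$ suffices for accuracy $\epsilon$, however large a single source letter is. A letter may therefore be a many-body system whose size grows with $n$. Minimizing over the destination law gives the same estimate for the unconstrained problem of [5], including its infinite-dimensional version.

Section 2 treats finite systems and Section 3 continuous-variable systems. Sections 4 and 5 contain the evaluations. Two auxiliary lemmas are proved in the Appendix.

### 1.4 Notation

Logarithms are natural. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. The marginal of an $n$-letter state $\omega$ at site $i$ is $\omega^{[i]}$. We write $D(\cdot\|\cdot)$ for relative entropy and $D_{\max}(\omega\|\Gamma)=\inf\{r:\omega\le e^r\Gamma\}$.

We use data processing, Pinsker's inequality, $D\le D_{\max}$, and the standard bounds
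$$D(\omega\|\rho^{\otimes n})\ge\sum_iD(\omega^{[i]}\|\rho),\qquad \operatorname{Tr}\omega H\le D(\omega\|\Gamma)+\log\operatorname{Tr}\Gamma e^H. \tag{1}$$
We also use the Araki–Yamagami [18] and Powers–Størmer [19] inequalities. For Hilbert–Schmidt operators $A,B$ and states $\Omega,\Omega'$, they read
$$\|\sqrt{AA^\dagger}-\sqrt{BB^\dagger}\|_2\le\sqrt2\,\|A-B\|_2,\qquad \|\sqrt\Omega-\sqrt{\Omega'}\|_2^2\le\|\Omega-\Omega'\|_1. \tag{2}$$

## 2 Finite-Dimensional Quantum Systems

### 2.1 System Model and Problem Formulation

Each letter held by Alice is purified by a reference in the state $\rho_1$ on $\mathcal H_1$. Bob must prepare copies of $\rho_2$ on $\mathcal H_2$. Restricting to supports, we take both states to be faithful, and we put $\Gamma_j=\rho_j^{\otimes n}$.

#### 2.1.1 Distortion Measure

A distortion observable $\Delta\ge0$ on $\mathcal H_1\otimes\mathcal H_2$ defines
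$$d(\alpha_1,\alpha_2)=\operatorname{Tr}\Delta(\alpha_1\otimes\alpha_2),\qquad d_n(\omega_1,\omega_2)=\frac1n\sum_{i=1}^nd(\omega_1^{[i]},\omega_2^{[i]}).$$
A classical destination is the case $\rho_2=\sum_xQ(x)|x\rangle\langle x|$ and $\Delta=\sum_x\Delta(x)\otimes|x\rangle\langle x|$. Bob may then measure his output without changing the distortion.

#### 2.1.2 Source Coding Scheme

**Definition 1 (Coding scheme).** Let $R\in[0,\infty)$, $R_c\in[0,\infty]$, $M=\lfloor e^{nR}\rfloor$ and $N=\lfloor e^{nR_c}\rfloor$. When $R_c=\infty$, any finite $N$ is allowed. The parties share a uniform index $m\in[N]$. Alice applies an $M$-outcome POVM depending on $m$ and sends the outcome $l$. Bob prepares a state $\omega_{2,lm}$, and his average output must equal $\Gamma_2$.

Let $\omega_{1,lm}$ be the conditional reference state. POVMs on a purifying system realize exactly the decompositions of $\Gamma_1$ into positive operators. A scheme is therefore the same as a family of probabilities and states satisfying
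$$\sum_lp(l|m)\,\omega_{1,lm}=\Gamma_1\quad\text{for all }m,\qquad \frac1N\sum_{l,m}p(l|m)\,\omega_{2,lm}=\Gamma_2. \tag{3}$$
Its distortion is $N^{-1}\sum_{l,m}p(l|m)\,d_n(\omega_{1,lm},\omega_{2,lm})$. The infimum over schemes is $D_n(R,R_c)$.

### 2.2 Main Results: A Uniform Bound for Finite Systems

**Definition 2 (Plan).** A plan $\pi$ is a random pair of states $(\alpha_{1W},\alpha_{2W})$ with $\mathbb E\,\alpha_{jW}=\rho_j$. Set
$$d(\pi)=\mathbb E\,d(\alpha_{1W},\alpha_{2W}),\qquad I_j(\pi)=\mathbb E\,D(\alpha_{jW}\|\rho_j),$$
$$\Phi(R_1,R_2)=\inf\{d(\pi):I_1(\pi)\le R_1,\ I_2(\pi)\le R_2\}.$$

For a classical destination, dephasing allows $\alpha_{2W}$ to be taken diagonal. Then $I_1=I(\mathrm{Ref};W)$ and $I_2=I(W;X)$, so $\Phi$ is the single-letter function of [1].

**Theorem 1.** *If $0\le\Delta\le1$, then for all $n\ge1$ and all rates,*
$$\Phi(R,R+R_c)\le D_n(R,R_c)\le\Phi(R,R+R_c)+\frac{6000}{\sqrt n}. \tag{4}$$

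Rescaling $\Delta$ and letting $n\to\infty$ recovers the rate region of [1, Theorem 1].

### 2.3 Proof of Achievability for Finite Systems

The *trivial plan* is the constant pair $(\rho_1,\rho_2)$. Denote its cost by $d_0$. Every plan satisfies
$$d_0-d(\pi)=\mathbb E\operatorname{Tr}\Delta\big((\rho_1-\alpha_{1W})\otimes\alpha_{2W}\big),$$
so Pinsker's inequality gives
$$d_0-\Phi(R_1,R_2)\le\sqrt{R_1/2}. \tag{5}$$
In Sections 2.3.1–2.3.3, $R_1,R_2\in(0,\infty)$ are arbitrary and $\Phi=\Phi(R_1,R_2)$.

#### 2.3.1 Choice of the Single-Letter Plan

**Lemma 1.** *For every $\epsilon>0$ there is a finite plan $\pi=(p_w,\alpha_{1w},\alpha_{2w})$ with faithful states such that*
$$d(\pi)\le\Phi+2\epsilon,\qquad g_j:=R_j-I_j(\pi)>0,\qquad v_j\le 2g_j/\epsilon\quad(j=1,2), \tag{6}$$
*where $v_j^2=\sum_wp_w\operatorname{Tr}\alpha_{jw}(\log\alpha_{jw}-\log\rho_j)^2$.*

*Proof.* Regard plans as probability measures on pairs of states. They form a compact convex set on which $d,I_1,I_2$ are continuous and affine. Choose $\pi$ to minimize
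$$d(\pi)-\epsilon\sum_{j}\log\big(R_j-I_j(\pi)\big)$$
over the plans with $I_j<R_j$. A minimizer exists because the trivial plan is feasible and the objective diverges at the rate constraints. By Carathéodory's theorem we may take $\pi$ finite, with all $p_w>0$.

Differentiation along segments shows that $\pi$ minimizes $d+\lambda_1I_1+\lambda_2I_2$ over all plans, where $\lambda_j=\epsilon/g_j$. Comparison with a plan attaining $\Phi$ gives
$$d(\pi)\le\Phi+\lambda_1g_1+\lambda_2g_2=\Phi+2\epsilon.$$

Fix one side and suppress its index. Hold the weights and the states of the other side fixed. The states $\alpha_w$ then minimize
$$\sum_wp_w\big(\operatorname{Tr}\alpha_w\Delta_w+\lambda\operatorname{Tr}\alpha_w\log\alpha_w\big)\quad\text{subject to}\quad\sum_wp_w\alpha_w=\rho,$$
for certain operators $0\le\Delta_w\le1$. Each $\alpha_w$ is faithful. Otherwise, mixing all of them with a fraction $\theta$ of $\rho$ would gain entropy of order $\theta\log(1/\theta)$ at a cost $O(\theta)$.

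Lagrange multipliers now give a Hermitian $A$ and scalars $c_w$ with
$$\log\alpha_w=A+c_w-\Delta_w/\lambda.$$
Normalization and the monotonicity of $\operatorname{Tr}\exp$ imply $|c_w-c_{w'}|\le1/\lambda$. Put $L_w=\log\alpha_w-\log\rho$ and $\bar L=\sum_wp_wL_w$. It follows that $\|L_w-\bar L\|\le2/\lambda$.

Operator concavity of $\log x$ and operator convexity of $x\log x$ give
$$\bar L\le0,\qquad \sum_wp_w\alpha_wL_w=\sum_wp_w\alpha_w\log\alpha_w-\rho\log\rho\ge0.$$
Hence the first term in
$$v^2=\operatorname{Tr}\Big[\Big(\sum_wp_w\alpha_wL_w\Big)\bar L\Big]+\sum_wp_w\operatorname{Tr}\alpha_wL_w(L_w-\bar L)$$
is nonpositive. By Cauchy–Schwarz, the second is at most $2v/\lambda$. Thus $v\le2/\lambda=2g/\epsilon$. ∎

#### 2.3.2 A Gentle Test of the Information Density

Take a finite faithful plan satisfying (6). Fix a side $j$ and suppress this index everywhere except in $R_j$. For $\mathbf w=(w_1,\dots,w_n)$, let $p_{\mathbf w}=\prod_ip_{w_i}$ and $\alpha_{\mathbf w}=\bigotimes_i\alpha_{w_i}$. On the Hilbert–Schmidt space of operators on $\mathcal H^{\otimes n}$, define
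$$\mathcal Y_{\mathbf w}(X)=X\log\alpha_{\mathbf w}-(\log\Gamma)X.$$
This is a sum of commuting self-adjoint one-site maps $\mathcal Y_{\mathbf w,i}$.

Draw $\mathbf w$ from $p^{\otimes n}$, and take the joint spectral distribution of these maps in the unit vector $\alpha_{\mathbf w}^{1/2}$. The result is a sequence of IID variables $Y_1,\dots,Y_n$ with
$$\mathbb EY_i=I,\qquad \mathbb EY_i^2=v^2.$$
Write $Y=\sum_iY_i$, and set
$$t=1+ng/2,\qquad r=nR_j+1,\qquad f(y)=\sqrt{2/t}\,\sin(\pi y/t)\,\mathbf 1_{[0,t]}(y).$$
Then $\|f\|_2=1$ and $\|f'\|_2=\pi/t$. Define
$$V(\mathbf w,x)=\sqrt{p_{\mathbf w}}\;\Gamma^{-1/2}f(x-\mathcal Y_{\mathbf w})\big(\alpha_{\mathbf w}^{1/2}\big),\qquad \Lambda(\mathbf w)=\int_{x\le r}V(\mathbf w,x)V(\mathbf w,x)^\dagger dx.$$
We view $V$ as a row operator from $L^2(\mathcal W^n\times\mathbb R;\mathcal H^{\otimes n})$ to $\mathcal H^{\otimes n}$. If $\Pi$ is the projection onto $x\le r$, the acceptance operator of the test is $\Lambda:=\sum_{\mathbf w}\Lambda(\mathbf w)=V\Pi V^\dagger$.

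For a fixed site $i$, define $\widetilde V$ and $\widetilde\Lambda$ in the same way from $\mathcal Y_{\mathbf w}-\mathcal Y_{\mathbf w,i}$, keeping $f$ and $r$. Then
$$\widetilde V(\mathbf w,x)=V'(\mathbf w_{-i},x)\otimes\rho^{-1/2}\sqrt{p_{w_i}\alpha_{w_i}}, \tag{7}$$
where $V'$ acts on the other sites and $\mathbf w_{-i}$ omits the $i$th letter. In particular, $\widetilde\Lambda$ acts as the identity on site $i$.

**Lemma 2.** *The test has the following properties.*

1. $VV^\dagger=\widetilde V\widetilde V^\dagger=1$.
2. $\Lambda(\mathbf w)\le27\,e^{nR_j}p_{\mathbf w}\cdot1$.
3. $\operatorname{Tr}\Gamma(1-\Lambda)\le4v^2/(ng^2)\le16/(n\epsilon^2)$.
4. $\|\Gamma^{1/2}(V-\widetilde V)\|_2\le4\pi/(n\epsilon)$.

*Proof.* We use the unitary Fourier transform and the identity $e^{-is\mathcal Y_{\mathbf w}}(X)=\Gamma^{is}X\alpha_{\mathbf w}^{-is}$.

(1) Plancherel's theorem in $x$ gives
$$\Gamma^{1/2}VV^\dagger\Gamma^{1/2}=\int|\hat f(s)|^2\,\Gamma^{is}\Big(\sum_{\mathbf w}p_{\mathbf w}\alpha_{\mathbf w}\Big)\Gamma^{-is}ds=\Gamma.$$
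The calculation for $\widetilde V$ is the same, with no rotation at site $i$.

(2) Let $\varphi(y)=e^{-y/2}f(y)$. Left multiplication by $\Gamma^{-1/2}$ commutes with $\mathcal Y_{\mathbf w}$, and $\Gamma^{-1/2}\alpha_{\mathbf w}^{1/2}=e^{\mathcal Y_{\mathbf w}/2}(1)$. Therefore
$$V(\mathbf w,x)=\sqrt{p_{\mathbf w}}\,e^{x/2}\frac1{\sqrt{2\pi}}\int\hat\varphi(s)\,e^{isx}\,\Gamma^{is}\alpha_{\mathbf w}^{-is}\,ds.$$
Since $\int(s^2+\frac14)^{-1}ds=2\pi$, Cauchy–Schwarz yields
$$(2\pi)^{-1/2}\|\hat\varphi\|_1\le\|\varphi'+\varphi/2\|_2=\|e^{-y/2}f'\|_2\le\pi.$$
Hence $\|V(\mathbf w,x)\|^2\le\pi^2e^xp_{\mathbf w}$. Integrate over $x\le r$ and use $\pi^2e<27$.

(3) We have
$$\operatorname{Tr}\Gamma(1-\Lambda)=\mathbb E\int_{x>r}f(x-Y)^2dx\le\Pr\{Y>nI+ng/2\}.$$
Chebyshev's inequality and (6) give the claim.

(4) The squared norm equals
$$\mathbb E\int\big(f(x-Y)-f(x-Y+Y_i)\big)^2dx\le\|f'\|_2^2\,v^2.$$
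Finally, $\pi v/t\le2\pi v/(ng)\le4\pi/(n\epsilon)$. ∎

#### 2.3.3 Repeating the Test on the Rejected Part

The two sides will be tested separately, so each produces its own word $\mathbf w$. The following lemma reconciles the two words.

**Lemma 3.** *Let $\pi=(p_w,\alpha_{1w},\alpha_{2w})$ be a finite plan. For $j=1,2$, let $q_j$ be a law on $\mathcal W^n$ and let $\omega_j(\mathbf w)$ be $n$-letter states. Suppose that for every $j$ and $i$ there are positive operators $B(\mathbf w_{-i})$ on the sites other than $i$ with*
$$\sum_{\mathbf w}\big\|q_j(\mathbf w)\omega_j(\mathbf w)-B(\mathbf w_{-i})\otimes p_{w_i}\alpha_{jw_i}\big\|_1\le\delta.$$
*Then some coupling $(\mathbf W,\mathbf W')$ of $q_1,q_2$ satisfies*
$$\mathbb E\,d_n\big(\omega_1(\mathbf W),\omega_2(\mathbf W')\big)\le d(\pi)+5\delta.$$

*Proof.* See Appendix A.1. ∎

**Proposition 1.** *There is a finite ensemble $(\nu_u,\omega_{1u},\omega_{2u})$ such that, for $j=1,2$,*
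$$\sum_u\nu_u\omega_{ju}=\Gamma_j,\qquad \sum_u\nu_u\,e^{D_{\max}(\omega_{ju}\|\Gamma_j)}\le27(1+nR_1)\,e^{nR_j}, \tag{8}$$
*and*
$$\sum_u\nu_u\,d_n(\omega_{1u},\omega_{2u})\le\Phi+5800/\sqrt n.$$

*Proof.* Let $K$ be the least nonnegative integer with $4^K\ge nR_1$. Then $K\le nR_1$. For $0\le k\le K$, put $\epsilon_k=2^k/\sqrt n$. For $k<K$, let $\pi_k$ be the plan of Lemma 1 with parameter $\epsilon_k$. Let $\pi_K$ be the trivial plan, which satisfies (6) with $v_j=0$ by (5). Let $V_{jk}$ and $\Lambda_{jk}$ describe the associated tests.

*Construction.* Start from $S_{j0}=\Gamma_j$. In round $k$, put
$$\mu_k=\min_j\operatorname{Tr}S_{jk}\Lambda_{jk},$$
and choose $\theta_{jk}\in[0,1]$ with $\theta_{jk}\operatorname{Tr}S_{jk}\Lambda_{jk}=\mu_k$. Define the accepted pieces and the remainder by
$$T_{jk}(\mathbf w)=\theta_{jk}\sqrt{S_{jk}}\,\Lambda_{jk}(\mathbf w)\sqrt{S_{jk}},\qquad S_{j,k+1}=\sqrt{S_{jk}}\,(1-\theta_{jk}\Lambda_{jk})\sqrt{S_{jk}}. \tag{9}$$
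Thus $0\le S_{j,k+1}\le S_{jk}\le\Gamma_j$, and both sides lose the same mass $\mu_k$. By Lemma 2(3), the common remaining mass is
$$\max_j\operatorname{Tr}S_{jk}(1-\Lambda_{jk})\le\max_j\operatorname{Tr}\Gamma_j(1-\Lambda_{jk})\le16\cdot4^{-k}.$$
After round $K$ it is zero, because $v_j=0$ in that round. Together with Lemma 2(2), this gives
$$\mu_k\le64\cdot4^{-k},\qquad\sum_{k,\mathbf w}T_{jk}(\mathbf w)=\Gamma_j,\qquad T_{jk}(\mathbf w)\le27e^{nR_j}p_{\mathbf w}\Gamma_j, \tag{10}$$
where $p$ denotes the weights of $\pi_k$.

*Influence of one site.* Fix $i$ and $j$, and suppress $j$. Run (9) again from $\widetilde S_0=\Gamma$, using the tests $\widetilde\Lambda_k$ and the same numbers $\theta_k$. By (7), every $\widetilde S_k$ has the tensor factor $\rho$ at site $i$. Put
$$e_k=\big\|S_k^{1/2}-\widetilde S_k^{1/2}\big\|_2,\qquad a_k=\big\|S_k^{1/2}V_k-\widetilde S_k^{1/2}\widetilde V_k\big\|_2.$$
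Split the second difference as
$$S_k^{1/2}(V_k-\widetilde V_k)+(S_k^{1/2}-\widetilde S_k^{1/2})\widetilde V_k.$$
Since $S_k\le\Gamma$, parts 1 and 4 of Lemma 2 give $a_k\le e_k+4\pi\,2^{-k}/\sqrt n$.

Moreover, $S_{k+1}=FF^\dagger$ with $F=S_k^{1/2}V_k(1-\theta_k\Pi)^{1/2}$, and the same holds with tildes. Inequality (2) therefore gives $e_{k+1}\le\sqrt2\,a_k$. As $e_0=0$,
$$a_k\le\frac{4\pi}{\sqrt n}\sum_{h=0}^k2^{(k-h)/2}2^{-h}\le\frac{20\cdot2^{k/2}}{\sqrt n}. \tag{11}$$

Now let $A=\sqrt{\theta_k}\,S_k^{1/2}V_k\Pi$, and define $\widetilde A$ likewise. The blocks of $A$ satisfy $A(\mathbf w)A(\mathbf w)^\dagger=T_k(\mathbf w)$, and $\|A\|_2^2=\mu_k$. Let $A'$ be the Hilbert–Schmidt projection of $A$ onto the span of $\widetilde A$. Then $\|A-A'\|_2\le a_k$ and $\|A'\|_2\le\sqrt{\mu_k}$. Cauchy–Schwarz gives
$$\sum_{\mathbf w}\big\|T_k(\mathbf w)-A'(\mathbf w)A'(\mathbf w)^\dagger\big\|_1\le2a_k\sqrt{\mu_k}. \tag{12}$$
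By (7) and the form of $\widetilde S_k$, each $A'(\mathbf w)A'(\mathbf w)^\dagger$ is of the form $B(\mathbf w_{-i})\otimes p_{w_i}\alpha_{w_i}$.

*Coupling the sides.* Discard the rounds with $\mu_k=0$. In each other round write $T_{jk}(\mathbf w)=\mu_kq_{jk}(\mathbf w)\omega_{jk}(\mathbf w)$, with $q_{jk}$ a law and $\omega_{jk}(\mathbf w)$ a state. By (11) and (12), Lemma 3 applies with
$$\delta_k=40\cdot2^{k/2}/\sqrt{n\mu_k}.$$
Choose $k$ with probability $\mu_k$, draw $(\mathbf W,\mathbf W')$ from the resulting coupling, and set $u=(k,\mathbf W,\mathbf W')$.

The marginals in (8) follow from (10). Also by (10), each of the $K+1$ rounds contributes at most $27e^{nR_j}$ to the second sum in (8). Finally, the cost is at most
$$\sum_k\mu_k(\Phi+2\epsilon_k+5\delta_k)\le\Phi+\frac1{\sqrt n}\sum_{k\ge0}\big(128\cdot2^{-k}+1600\cdot2^{-k/2}\big)\le\Phi+\frac{5800}{\sqrt n}.\qquad∎$$

#### 2.3.4 Codebook Construction and Exactly IID Output

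We return to the rates of Theorem 1. Since $I_2\le\log\dim\mathcal H_2$, we may assume $R_c<\infty$. If $nR\le20$, Bob prepares $\Gamma_2$ without using the message, and (5) proves (4).

Suppose $nR>20$, and put
$$\ell=1+nR,\qquad b=\log(108\,\ell^5),\qquad\theta=b/(nR).$$
The function $\log(108(1+x)^5)/\sqrt x$ decreases for $x\ge20$ and is below $\sqrt{20}$ at $x=20$. Hence $b\le\sqrt{20nR}$ and $\theta<1$.

Apply Proposition 1 with $R_1=(1-\theta)R$ and $R_2=(1-\theta)(R+R_c)$. Mixing an optimal plan with a fraction $\theta$ of the trivial plan, and using (5), gives
$$\Phi(R_1,R_2)-\Phi(R,R+R_c)\le\theta\sqrt{R/2}\le\sqrt{10/n}. \tag{13}$$
Put $M_1=M\ge e^{nR}/2$ and $M_2=MN\ge e^{n(R+R_c)}/4$. By the choice of $b$, (8) implies
$$\sum_u\nu_u\,e^{D_{\max}(\omega_{ju}\|\Gamma_j)}\le M_j/\ell^4. \tag{14}$$

Draw independent codewords $U_{lm}\sim\nu$. For $j=1$, let $\bar\omega$ be the average of $\omega_{1U_{lm}}$ over $l$, at a fixed $m$. For $j=2$, let it be the average of $\omega_{2U_{lm}}$ over both indices. In either case Hölder's inequality, independence and (14) give
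$$\begin{aligned}\mathbb E\|\bar\omega-\Gamma_j\|_1^2&\le\mathbb E\big\|\Gamma_j^{-1/4}(\bar\omega-\Gamma_j)\Gamma_j^{-1/4}\big\|_2^2\\&\le\frac1{M_j}\sum_u\nu_u\operatorname{Tr}\omega_{ju}\Gamma_j^{-1/2}\omega_{ju}\Gamma_j^{-1/2}\le\ell^{-4}.\end{aligned} \tag{15}$$

**Lemma 4.** *Let $\Gamma$ be faithful, and let a finite ensemble $(q_u,\omega_u)$ have average $\bar\omega$. There are states $\omega'_u$ with*
$$\sum_uq_u\omega'_u=\Gamma,\qquad\sum_uq_u\|\omega'_u-\omega_u\|_1\le4\|\bar\omega-\Gamma\|_1^{1/2}.$$

*Proof.* See Appendix A.2. ∎

Apply Lemma 4 on side 1 separately for each $m$, and once on side 2. The corrected states satisfy (3) exactly, with $p(l|m)=1/M$. Every codebook thus yields a valid scheme.

#### 2.3.5 Proof of the Distortion Bound

Let $\Omega=\sum_u\nu_u\,\omega_{1u}\otimes\omega_{2u}$. Let $\Omega'$ be the reference–output state of the corrected scheme, averaged over codebooks. Before the correction this average equals $\Omega$, so (15) and Lemma 4 give
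$$\|\Omega-\Omega'\|_1\le8/\ell. \tag{16}$$

Center the distortion observable by setting
$$\Delta^\circ=\Delta-1\otimes\operatorname{Tr}_1[(\rho_1\otimes1)\Delta],\qquad O=\frac1n\sum_i\Delta^\circ_i.$$
The states $\Omega$ and $\Omega'$ have the same second marginal, so their distortions differ by $\operatorname{Tr}O(\Omega'-\Omega)$.

We have $\|\Delta^\circ\|\le1$ and $\operatorname{Tr}_1[(\rho_1\otimes1)\Delta^\circ]=0$. The inequality $e^{sy}\le\cosh s+y\sinh s$ on $[-1,1]$ then gives
$$0\le\operatorname{Tr}_1[(\rho_1\otimes1)e^{s\Delta^\circ}]\le\cosh s.$$
Consequently $\operatorname{Tr}(\Gamma_1\otimes\omega_2)e^{snO}\le e^{ns^2/2}$ for every state $\omega_2$ and real $s$. Averaging over a centered Gaussian $s$ of variance $1/(2n)$ yields $\operatorname{Tr}(\Gamma_1\otimes\omega_2)e^{nO^2/4}\le\sqrt2$. By (1),
$$\operatorname{Tr}(\omega_1\otimes\omega_2)O^2\le\frac4n\big(D(\omega_1\|\Gamma_1)+1\big).$$

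The mean of $D(\omega_1\|\Gamma_1)$ is at most $\log M$ in both ensembles. For $\Omega$ this follows from (14) and Jensen's inequality. For $\Omega'$ it follows from $\omega_{1,lm}\le M\Gamma_1$. Hence $\operatorname{Tr}\Omega O^2$ and $\operatorname{Tr}\Omega'O^2$ are at most $4\ell/n$. By Cauchy–Schwarz, (2) and (16),
$$|\operatorname{Tr}O(\Omega'-\Omega)|\le\|\sqrt{\Omega'}-\sqrt\Omega\|_2\big(\|O\sqrt\Omega\|_2+\|O\sqrt{\Omega'}\|_2\big)\le\sqrt{\frac8\ell}\cdot4\sqrt{\frac\ell n}<\frac{12}{\sqrt n}.$$
Some codebook does at least as well as the average. Adding the errors from Proposition 1 and (13) proves the upper bound in (4). ∎

### 2.4 Proof of the Converse

This is the standard argument, as in [1, 2]. Given a scheme, let $W=(l,m,i)$ with $i$ uniform and independent of $(l,m)$, and put $\alpha_{jW}=\omega_{j,lm}^{[i]}$. This is a plan whose cost is the distortion of the scheme. By (3),
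$$D(\omega_{1,lm}\|\Gamma_1)\le\log\frac1{p(l|m)},\qquad D(\omega_{2,lm}\|\Gamma_2)\le\log\frac N{p(l|m)}.$$
Averaging and applying (1) gives $nI_1\le\log M$ and $nI_2\le\log(MN)$. ∎

## 3 Continuous-Variable Quantum Systems

### 3.1 Generalized Definitions

Now let $\rho_1$ be any density operator on a separable Hilbert space. The destination is one of the following:

- a density operator $\rho_2$ on a separable Hilbert space, with a self-adjoint $\Delta\ge0$;
- a probability measure $\rho_2$ on a standard Borel space, with a measurable family of self-adjoint operators $\Delta(x)\ge0$.

In the second case, states on side 2 are probability measures, and $d(\alpha_1,\alpha_2)=\int\operatorname{Tr}\alpha_1\Delta(x)\,\alpha_2(dx)$.

Definitions 1 and 2 apply as they stand, with $W$ an arbitrary random variable. The description (3) also remains valid, because every $0\le\tau\le\Gamma_1$ equals $\Gamma_1^{1/2}E\Gamma_1^{1/2}$ for a unique $0\le E\le1$ on the support of $\Gamma_1$. When $\rho_1$ has finite entropy, $I_1$ is the information gain used in [1].

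### 3.2 Main Results: A Uniform Bound for Continuous Systems

Write $d_\Delta(\pi)$ to display the dependence of the cost on the observable.

**Theorem 2.** *In the setting of Section 3.1, the following hold for all rates.*

*(a) If $0\le\Delta\le1$, then (4) holds for every $n$.*

*(b) Suppose that an observable $0\le\Delta_L\le L$ satisfies $d_{\Delta_L}(\pi)\le d_\Delta(\pi)\le d_{\Delta_L}(\pi)+\eta$ for all plans, with $\eta<\infty$. Then*
$$0\le D_n(R,R_c)-\Phi(R,R+R_c)\le6000L/\sqrt n+\eta.$$

*(c) Suppose that the distortion is uniformly integrable, in the sense that $\sup_\pi d_{(\Delta-L)_+}(\pi)\to0$ as $L\to\infty$. Then $D_n(R,R_c)\to\Phi(R,R+R_c)$, uniformly in the rates.*

**Remark.** The integrability condition of [1] says that projections of probability at most $\delta$ carry cost at most $\epsilon$. It implies the condition in (c). To see this, mix an arbitrary coupling, with weight $\delta/2$, into the product coupling. For a fixed large $L$, the projection $\mathbf 1\{\Delta>L\}$ has probability at most $\delta$ in every such mixture. Hence the costs of all couplings are uniformly bounded. Markov's inequality now makes this projection uniformly improbable as $L\to\infty$, and a second application of the condition gives the claim. Thus (c) contains the coding theorem of [1] for continuous variables.

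### 3.3 Proof of Theorem 2

The converse of Section 2.4 does not depend on the dimension. For achievability in (a), we clip and dequantize as in [1], but keep $n$ fixed.

Let $P$ be a finite-rank spectral projection within the support of $\rho_1$, with $\operatorname{Tr}P\rho_1=1-\delta$. Put $\rho_1'=P\rho_1/(1-\delta)$ and define the channels
$$\mathcal P(\alpha)=P\alpha P+\operatorname{Tr}[(1-P)\alpha]\,\rho_1',\qquad\mathcal Q(\alpha)=(1-\delta)\alpha+(\operatorname{Tr}\alpha)(1-P)\rho_1.$$
They satisfy $\mathcal P(\rho_1)=\rho_1'$ and $\mathcal Q(\rho_1')=\rho_1$. The gentle measurement lemma gives $\mathbb E\|\mathcal P(\alpha_{1W})-\alpha_{1W}\|_1\le2\sqrt\delta+\delta$ for every plan. Also, $\|\mathcal Q(\alpha)-\alpha\|_1\le2\delta$ for every state.

Treat a quantum destination in the same way, and compress $\Delta$ to the two finite-dimensional subspaces.

For a classical destination, $x\mapsto P\Delta(x)P$ is a bounded measurable matrix function. Choose a finite measurable partition on whose cells it varies by at most $\delta$ in norm, and use one of its values as the distortion on each cell. On this side, $\mathcal P$ reports the cell and $\mathcal Q$ samples from $\rho_2$ conditioned on that cell. Null cells are discarded.

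Let $\Phi'$ and $D_n'$ refer to the resulting finite problem. Applying the maps $\mathcal P$ to a plan does not increase $I_1$ or $I_2$. Hence $\Phi'\le\Phi+o(1)$ as the approximation errors tend to zero. Applying the maps $\mathcal Q^{\otimes n}$ to the states of a finite scheme produces a family satisfying (3) for the original marginals. Hence $D_n\le D_n'+o(1)$. The constant in Theorem 1 is independent of the approximation, so (a) follows.

For (b), apply (a) to $\Delta_L/L$. By Section 2.4, each scheme induces a plan having the same cost for every observable. Its distortion therefore increases by at most $\eta$ when $\Delta_L$ is replaced by $\Delta$, while the single-letter value does not decrease.

For (c), take $\Delta_L=\min(\Delta,L)$ with $L=n^{1/4}$. ∎

## 4 Evaluation of Worst-Case Systems

**Theorem 3.** *There are systems with classical destinations and $0\le\Delta\le1$ having the following properties.*

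*(a) For every $n$, there are a finite classical source and a rate $R$ such that, for every $R_c$,*
$$D_n(R,R_c)-\Phi(R,R+R_c)\ge\frac1{7\sqrt n}.$$

*(b) For every fixed $R>0$ and every sufficiently large $n$, there is a finite-dimensional source such that*
$$D_n(R,\infty)-\Phi(R,\infty)\ge\frac1{4\sqrt n}.$$

*(c) For every $R>0$ and every positive sequence $\gamma_n\to0$, there is a single system, with a source of finite entropy, such that $D_n(R,\infty)-\Phi(R,\infty)\ge\gamma_n/\sqrt n$ for infinitely many $n$.*

*Proof.* (a) Let the source and destination both equal $0$ with probability $1/2$ and otherwise be uniform on $\{1,\dots,q\}$. Use Hamming distortion, and let $R=\log2+\frac12\log q$ be their entropy. Then $\Phi=0$.

A fixed word agrees with the source in more than $n/2$ nonzero letters with probability at most $2^nq^{-(n+1)/2}$. By (3), the output of a scheme does so with probability at most $M$ times this, hence at most $4^nq^{-1/2}$.

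Let $B\sim\mathrm{Bin}(n,\frac12)$ count the nonzero source letters. Then
$$D_n\ge\frac1n\mathbb E(B-n/2)_+-4^nq^{-1/2}.$$
The variable $Z=2B-n$ has $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$. Hölder's inequality gives $\mathbb E(B-n/2)_+=\frac14\mathbb E|Z|\ge\frac14\sqrt{n/3}$. Since $4\sqrt3<7$, a large $q$ proves (a).

(b) Put $p=1/(2n)$ and $q=4M$, and let
$$\rho_1=(1-p)|0\rangle\langle0|+\frac pq\sum_{a=1}^q|a\rangle\langle a|.$$
Its entropy is $R/2+o(1)$, which is at most $R$ for large $n$. Let the destination be uniform on $\{\pm1\}\times[q]$, with
$$\Delta(s,a)=\tfrac12\big(1-s|0\rangle\langle a|-s|a\rangle\langle0|\big).$$
Pairing the output $(s,a)$ with the pure state $\sqrt{1-p}\,|0\rangle+s\sqrt p\,|a\rangle$ shows that
$$\Phi(R,\infty)\le\tfrac12-\sqrt{p(1-p)}.$$

For any scheme, fix $m$ and $i$ and put $\tau_l=p(l|m)\omega_{1,lm}^{[i]}$. These $M$ positive operators sum to $\rho_1$, so
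$$\sum_l\max_a|\langle0|\tau_l|a\rangle|\le\sum_l\sqrt{\langle0|\tau_l|0\rangle\,p/q}\le\sqrt{Mp(1-p)/q}. \tag{17}$$
Thus $D_n\ge\frac12-\frac12\sqrt{p(1-p)}$. The gap is at least $\frac12\sqrt{p(1-p)}\ge1/(4\sqrt n)$.

(c) Choose $n_1<n_2<\cdots$ with $\gamma_{n_k}\le4^{-k-1}$. Put
$$p_k=4^{-k}/n_k,\qquad q_k=4\lfloor e^{n_kR}\rfloor,\qquad p_0=1-\sum_{k\ge1}p_k.$$
On $\mathbb C|0\rangle\oplus\bigoplus_k\mathbb C^{q_k}$, let $\rho_1$ give mass $p_0$ to $|0\rangle$ and spread mass $p_k$ uniformly over the $k$th block. Its entropy is at most $R/3+o(1)$ as $n_1\to\infty$, so we can make it at most $R$.

Let the destination consist of independent uniform pairs $(s_k,a_k)$. Take $\Delta=\sum_k2^{-k}\Delta_k(s_k,a_k)$, where $\Delta_k$ is the observable of (b) for block $k$. The vectors
$$\sqrt{p_0}\,|0\rangle+\sum_ks_k\sqrt{p_k}\,|k,a_k\rangle$$
give a feasible plan whose $k$th component costs $\frac12-\sqrt{p_0p_k}$. By Cauchy–Schwarz, no scheme does better on any component. At $n=n_k$, the argument of (17) shows that component $k$ loses at least $\frac12\sqrt{p_0p_k}$. The gap is therefore at least $2^{-k-1}\sqrt{p_0p_k}\ge4^{-k-1}/\sqrt{n_k}$. ∎

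## 5 Evaluation of a Gaussian System

Let $\rho_1$ be a one-mode thermal state whose quadratures $Q_1,Q_2$ have variance $\nu\ge\frac12$. Let the destination be $\mathcal N(0,s\mathbb 1)$ on $\mathbb R^2$ with $s>0$, and let
$$\Delta(z)=\tfrac12\sum_{i=1}^2(Q_i-z_i)^2.$$
Write $G(y)=(y+\frac12)\log(y+\frac12)-(y-\frac12)\log(y-\frac12)$ for the entropy of a thermal state of variance $y$. Define $\nu_R\ge\frac12$ by $G(\nu_R)=\max\{G(\nu)-R,0\}$.

**Theorem 4.** *For this system and $n\ge2$,*
$$D_n(R,R_c)=\nu+s-2\sqrt{s(\nu-\nu_R)\big(1-e^{-(R+R_c)}\big)}+O\Big(\frac{\log n}{\sqrt n}\Big),$$
*where the implied constant depends only on $\nu$ and $s$.*

The limit for $R_c=\infty$ was obtained in [1]. The single-letter calculation below is the quantum counterpart of the classical Gaussian evaluation in [20].

*Proof.* Let $a_W,b_W\in\mathbb R^2$ be the mean vectors of the two states in a plan, and write $\mathbb E|a_W|^2=2A$ and $\mathbb E|b_W|^2=2B$. Then
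$$d(\pi)=\nu+s-\mathbb E\,a_W\cdot b_W\ge\nu+s-2\sqrt{AB}.$$
The average conditional variances per coordinate are $\nu-A$ and $s-B$. Concavity of entropy and the Gaussian maximum-entropy principle give
$$I_1\ge G(\nu)-G(\nu-A),\qquad I_2\ge\log\frac s{s-B}.$$
Thus $A\le\nu-\nu_R$ and $B\le s(1-e^{-(R+R_c)})$.

Equality holds throughout for a standard Gaussian $W\in\mathbb R^2$ and the following states. Take $\alpha_{1W}$ to be the thermal state of variance $\nu_R$ displaced by $\sqrt A\,W$, and take $\alpha_{2W}=\mathcal N(\sqrt B\,W,(s-B)\mathbb 1)$. This evaluates $\Phi$.

For the error term, use $\Delta_L(z)=\frac12\sum_i\min\{(Q_i-z_i)^2,L\}$. Under any plan, the outcome $Y$ of $Q_i$ and the output coordinate $Z$ have marginals $\mathcal N(0,\nu)$ and $\mathcal N(0,s)$. Since
$$\big((Y-Z)^2-L\big)_+\le(2Y^2-L/2)_++(2Z^2-L/2)_+,$$
Theorem 2(b) applies with $\eta\le ce^{-L/c}$ for some $c=c(\nu,s)$. Take $L=c\log n$. ∎

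## 6 Conclusion

For distortion observables between $0$ and $1$, the single-letter formula for rate-limited transport is accurate to $O(n^{-1/2})$ at every blocklength. The estimate is uniform over sources, destinations, dimensions and rates, and its order cannot be improved in the worst case. Particular sources may converge faster. The best constant remains open, as does the question of whether the same bound holds with quantum communication or shared entanglement.

## Appendix A: Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 3

Fix a side and a site $i$, and put $b=\operatorname{Tr}B$. Taking the full trace in the hypothesis gives
$$\sum_{\mathbf w}|q(\mathbf w)-b(\mathbf w_{-i})p_{w_i}|\le\delta. \tag{18}$$
Tracing out only the other sites, and then using (18), gives
$$\mathbb E_q\big\|\omega(\mathbf W)^{[i]}-\alpha_{W_i}\big\|_1\le2\delta. \tag{19}$$
Marginalize (18) to the first $i$ letters, and also to the first $i-1$ letters. The triangle inequality then yields
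$$\mathbb E_q\,d_{TV}\big(q(\,\cdot\mid W_1,\dots,W_{i-1}),\,p\big)\le\delta. \tag{20}$$

Generate $\mathbf W$ and $\mathbf W'$ one letter at a time, using a maximal coupling of their two conditional laws at each step [16]. The words have laws $q_1$ and $q_2$. By (20), $\Pr\{W_i\ne W_i'\}\le2\delta$, and the law of $W_i$ is within $\delta$ of $p$ in total variation.

Since $0\le\Delta\le1$, (19) shows that replacing the two site marginals by $\alpha_{1W_i}$ and $\alpha_{2W_i'}$ changes the expected cost by at most $2\delta$. Replacing $W_i'$ by $W_i$ changes it by at most $2\delta$. Replacing the law of $W_i$ by $p$ changes it by at most $\delta$. Averaging over $i$ completes the proof. ∎

### A.2 Proof of Lemma 4

Put $\delta=\|\bar\omega-\Gamma\|_1$ and $P=(\bar\omega-\Gamma)_+$, so that $\operatorname{Tr}P=\delta/2$. Following [17], let $G=\Gamma^{1/2}(\Gamma+P)^{-1/2}$. Then $G^\dagger G\le1$, and $\bar\omega\le\Gamma+P$ implies $G\bar\omega G^\dagger\le\Gamma$.

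Let $\xi$ be the normalization of $\Gamma-G\bar\omega G^\dagger$, or any state if this operator vanishes. The states
$$\omega_u'=G\omega_uG^\dagger+(1-\operatorname{Tr}G\omega_uG^\dagger)\,\xi$$
have average $\Gamma$.

Since $0\le(1-G)^\dagger(1-G)\le2-G-G^\dagger$, operator monotonicity of the square root gives
$$\begin{aligned}\sum_uq_u\|(1-G)\sqrt{\omega_u}\|_2^2&\le\operatorname{Tr}(2-G-G^\dagger)(\Gamma+P)\\&=2+\delta-2\operatorname{Tr}\Gamma^{1/2}(\Gamma+P)^{1/2}\le\delta.\end{aligned}$$
By Cauchy–Schwarz, $\sum_uq_u\|G\omega_uG^\dagger-\omega_u\|_1\le2\sqrt\delta$. The added multiples of $\xi$ therefore have average trace at most $2\sqrt\delta$, and the two bounds sum to $4\sqrt\delta$. ∎
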